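\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\title{Recovering the center and shape of an elliptical population:\\ unspecified radial density and unspecified selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew-elliptical distributions describe an elliptical population observed through a selection mechanism. For a given regular single-index skewing function, location and skewness are known to be distinguishable to first order unless the population is Gaussian. We ask whether center and shape can be recovered when neither the radial density nor the mechanism is specified. The selection probability is only assumed to be constant along some unknown direction; it need not be smooth, monotone, positive or antisymmetric. In dimension $d\ge2$, for a positive smooth radial density $f$, we show that center and shape are identified unless $\log f(r)$ is, for all large $r$, a polynomial of degree at most two in $r^2$. If selection involves fewer than $d/2$ directions, only Gaussian tails have to be excluded. For real-analytic $f$, both conditions are also necessary. Under the same conditions we construct an estimator, requiring neither moments nor smoothing, that is root-$n$ consistent uniformly over all such mechanisms retaining at least a given fraction of the population. We also obtain finite-sample confidence regions when that fraction is known, and a nonparametric comparison of the specified- and unspecified-location problems of testing for ellipticity.
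\end{abstract}

\section{Introduction}

\subsection{Skewness as the trace of selection}

Much of multivariate analysis assumes that the population under study has an elliptical density
\begin{equation}\label{ell}
\underline f(x)=|\Sigma|^{-1/2}f\big(\|\Sigma^{-1/2}(x-\theta)\|\big),\qquad x\in\R^d,
\end{equation}
with unspecified \emph{radial density} $f$. The parameters of interest are the \emph{center} $\theta$ and the \emph{shape}, that is, $\Sigma$ up to a positive factor. They determine the means, correlations and regression coefficients of the population whenever these exist.

Samples, however, are often not representative. If an individual with characteristics $x$ is retained with probability $w(x)$, the observations have density
\begin{equation}\label{sel}
p(x)=\underline f(x)\,w(x)/\kappa,\qquad \kappa:=\int\underline f\,w .
\end{equation}
Many skewed families arise in this way \cite{ABG}. The choice
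\begin{equation}\label{gse}
w(x)=\Pi\big(\lambda\T\Sigma^{-1/2}(x-\theta)\big),\qquad \Pi(-s)=1-\Pi(s),
\end{equation}
gives the generalized skew-elliptical distributions \cite{GL} against which Babi\'c, Gelbgras, Hallin and Ley \cite{BGHL} derive optimal tests of ellipticity.

The main difficulty in \cite{BGHL} is that skewness can pass for a shift in location. Its authors point out that the center of an asymmetric distribution has no obvious meaning, and that the two effects may offset each other. For a fixed $\Pi$ and $\lambda$ of order $n^{-1/2}$, they compute the price of not knowing $\theta$. The non-centrality parameter of the optimal test is multiplied by $1-d/\mathcal I_{d,f}$, where $\mathcal I_{d,f}$ is the Fisher information for location of the standardized population. This factor vanishes at the Gaussian only, a singularity studied in \cite{LP,HL12,HL14}.

That calculation compares the location score with one given skewness score. It leaves open whether the center can be told apart from the selection when $w$ is unknown, possibly far from constant, and $f$ is unknown too.

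\subsection{Inference from selected samples}

The main existing approaches specify the population or the selection, at least in part.
\begin{itemize}
\item[(i)] The formulae of Pearson \cite{Pe} and Lawley \cite{La} allow arbitrary selection on some of the variables. To undo it, one must know which variables these are, and also their moments in the unselected population.
\item[(ii)] Vardi \cite{Va} and Ma, Kim and Genton \cite{MKG} treat the population nonparametrically. The selection function is known, or known up to finitely many parameters.
\item[(iii)] Ma, Genton and Tsiatis \cite{MGT}, followed by \cite{AGS,PG}, treat $w$ nonparametrically and specify the symmetric kernel. They rely on the identity $w(\theta+z)+w(\theta-z)=1$, which ties the mechanism to the unknown center.
\item[(iv)] Daskalakis et al.\ \cite{DGTZ} estimate a Gaussian population truncated to a known set, and show that this is impossible for an arbitrary unknown set. The extensions \cite{KTZ,LMZ} to unknown sets assume a parametric population and a set of limited complexity.
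\item[(v)] Zhang et al.\ \cite{Zh} use non-Gaussianity to identify additive noise models under selection on the outcome variable. Their results rest on independence of the noise rather than on ellipticity.
\end{itemize}
We know of no earlier result in which the radial density, the selection function and the variables selected upon are all unspecified.

\subsection{Aim and plan of the paper}

We assume only that $w$ depends on $x$ through $k<d$ unknown linear combinations of its coordinates. Family \eqref{gse} has $k=1$, while for $k=d$ nothing can be recovered. We determine for which positive real-analytic radial densities the center and shape are identified (Table~\ref{tab}). For $k<d/2$, the Gaussian is the only exception, as in the local theory. At $k=d/2$ one further exceptional family appears, and no other appears before $k=d$. In particular, for any $1\le k<d$, a scale mixture of normals has an identified center and shape if and only if it is not normal.

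\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Number of selection directions & Exceptional radial densities\\
\midrule
$1\le k<d/2$ & Gaussian\\
$d/2\le k<d$ & Gaussian, and $f(r)\propto\exp(-\alpha r^4+\beta r^2)$ with $\alpha>0$\\
$k=d$ & all\\
\bottomrule
\end{tabular}
\caption{The positive real-analytic radial densities for which some selection function leaves the center or the shape unidentified.}\label{tab}
\end{table}

The positive results hold for smooth $f$ without exceptional tails, and they are quantitative. Our main result, Theorem~\ref{stab}, bounds the error in center and shape by a constant times the error in half-space probabilities, provided that the latter is small and $\kappa$ is bounded below. The constant does not otherwise depend on $w$. Root-$n$ estimation is therefore possible uniformly over a class of selection functions that are merely measurable.

The starting point is an observation of Kelker \cite{Ke}: outside the Gaussian case, the spread of the conditional distributions of an elliptical vector depends on the conditioning value. We eliminate unknown functions of linear forms by differentiation, as in proofs of the Darmois--Skitovich theorem \cite{KLR} and in \cite{Zh}. Minimum half-space distance estimation is taken from Donoho and Liu \cite{DL}.

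Section~\ref{sec2} defines the model. Section~\ref{sec3} deals with identification, and Section~\ref{sec4} with stability, estimation and testing. Section~\ref{sec5} states the limits of the results. All proofs are in the appendices.

\section{Elliptical populations under selection}\label{sec2}

\subsection{The model}

Throughout, $d\ge2$. A radial density is any Borel $f:(0,\infty)\to[0,\infty)$ with $\int_{\R^d}f(\|z\|)\,dz=1$. A function $w$ is \emph{invariant along} $a$ if $w(x+sa)=w(x)$ for all $x$ and all real $s$. A \emph{selection function of order $k$} is a Borel $w:\R^d\to[0,1]$ that is invariant along every vector of some subspace of dimension $d-k$.

A \emph{representation of order $k$} is a quadruple $\vartheta=(\theta,\Sigma,f,w)$, where $\Sigma$ is positive definite, $w$ has order $k$, and the \emph{retention rate} $\kappa=\kappa(\vartheta)$ in \eqref{sel} is positive. We write $P_\vartheta$ for the distribution with density \eqref{sel}, $\Theta_k$ for the set of representations of order $k$, and
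\[
\Theta_k(\epsilon):=\{\vartheta\in\Theta_k:\kappa(\vartheta)\ge\epsilon\},\qquad 0<\epsilon\le1.
\]
Order $0$ means no selection. Family \eqref{gse} lies in $\Theta_1(1/2)$, whatever $\Pi$ and $\lambda$ are. Truncation of $k$ unknown linear combinations to an arbitrary Borel set of positive probability lies in $\Theta_k$.

\subsection{Assumptions and notation}

The following assumptions concern the true radial density only. Competing representations are never required to satisfy them.

\medskip
{\sc Assumption (A).} The function $f$ is positive and infinitely differentiable on $(0,\infty)$.

\medskip\noindent
Under (A), put $F(t):=\log f(\sqrt t)$. For $\nu\in\{1,2\}$, consider

\medskip
{\sc Assumption (N$_\nu$).} There is no half-line $(\tau,\infty)$ on which $F$ is a polynomial of degree at most $\nu$.

\medskip
Thus (N$_1$) says that the tail of $f$ is not exactly Gaussian. For a scale mixture of normals, $e^F$ is a Laplace transform, so $F$ is analytic, convex and tends to $-\infty$. If such an $F$ is quadratic on a half-line, it is affine everywhere. Hence every non-normal scale mixture of normals satisfies (A) and (N$_2$); this includes the Student, Cauchy and Laplace densities. The density $f(r)\propto\exp(-r^{2\eta})$ satisfies (N$_1$) for $\eta\neq1$ and (N$_2$) for $\eta\notin\{1,2\}$.

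Distributions are compared through
\[
D(P,Q):=\sup\{|P(H)-Q(H)|: H\text{ a half-space}\}.
\]
The error made when $\tilde\vartheta=(\tilde\theta,\tilde\Sigma,\tilde f,\tilde w)$ is reported instead of $\vartheta$ is
\[
\ell(\tilde\vartheta,\vartheta):=\|\Sigma^{-1/2}(\tilde\theta-\theta)\|+\Big\|\frac{d}{\tr A}A-I_d\Big\|,\qquad A:=\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2},
\]
with the Frobenius norm for matrices. It vanishes exactly when centers and shapes agree. Both $D$ and $\ell$ are affine-invariant.

\section{Identification}\label{sec3}

Suppose that $w$ is invariant along $a$. On a line parallel to $a$, at Mahalanobis distance $h$ from the center, the conditional density of the observations is proportional to $s\mapsto\exp F(h^2+s^2)$. Selection has no effect on this profile, and the profile changes with $h$ unless $F$ is affine. The difficulty is that $F$ is unknown, and that a competing representation may use another direction.

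\begin{thm}\label{ident}
Let $\vartheta\in\Theta_k$ and $\tilde\vartheta\in\Theta_{\tilde k}$, with $0\le k,\tilde k<d$, satisfy $P_\vartheta=P_{\tilde\vartheta}$. Put $\nu=1$ if $k+\tilde k<d$, and $\nu=2$ otherwise. Suppose that $f$ satisfies Assumptions (A) and (N$_\nu$). Then,

\noindent(i) $\tilde\theta=\theta$, and $\tilde\Sigma$ is proportional to $\Sigma$;

\noindent(ii) the two population densities are proportional almost everywhere on $\{\|\Sigma^{-1/2}(x-\theta)\|>r_0\}$, where $r_0$ is the Mahalanobis distance from $\theta$ to the support of $P_\vartheta$. If $r_0=0$, the populations coincide and $\tilde w$ is almost everywhere proportional to $w$.
\end{thm}

In family \eqref{gse}, $r_0=0$ always. The exceptions in Theorem~\ref{ident} do occur, even when $f$ is known.

\begin{thm}\label{conv}
In each of the following cases there are $\vartheta,\tilde\vartheta\in\Theta_k$, both with radial density $f$, such that $P_\vartheta=P_{\tilde\vartheta}$ and $\ell(\tilde\vartheta,\vartheta)>0$:

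\noindent(i) $k\ge1$ and $f$ is Gaussian;

\noindent(ii) $k\ge d/2$ and $f(r)\propto\exp(-\alpha r^4+\beta r^2)$, with $\alpha>0$ and $\beta\in\R$;

\noindent(iii) $k=d$ and $f$ is positive.
\end{thm}

Both theorems are proved in Appendix~A. A real-analytic $F$ that is polynomial on a half-line is polynomial everywhere, so together they give Table~\ref{tab}.

\section{Root-$n$ inference}\label{sec4}

\subsection{A stability inequality}

Identification alone gives no rate, since derivatives of $p$ cannot be estimated when $w$ is merely measurable. The next theorem shows that half-space probabilities suffice.

\begin{thm}\label{stab}
Let $0\le k,\tilde k<d$ and $0<\epsilon\le1$. Put $\nu=1$ if $k+\tilde k<d$, and $\nu=2$ otherwise. Suppose that $f$ satisfies Assumptions (A) and (N$_\nu$). There are $\delta>0$ and $C<\infty$, depending only on $(d,k,\tilde k,f,\epsilon)$, such that
\[
\ell(\tilde\vartheta,\vartheta)\le C\,D(P_{\tilde\vartheta},P_\vartheta)
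\]
for every $\vartheta\in\Theta_k(\epsilon)$ with radial density $f$ and every $\tilde\vartheta\in\Theta_{\tilde k}(\epsilon)$ with $D(P_{\tilde\vartheta},P_\vartheta)\le\delta$.
\end{thm}

The proof is in Appendix~B. The inequality remains valid as $w$ approaches a constant, although the selection directions then cease to be identified.

\subsection{Estimation and confidence regions}

Let $\Pn$ be the empirical distribution of $n$ independent observations from $P$. Half-spaces have Vapnik--Chervonenkis dimension $d+1$, so $\mathrm E\,D(\Pn,P)\le c_0\sqrt{(d+1)/n}$ for an absolute constant $c_0$ \cite[Theorem 8.3.23]{Ve}. By the bounded differences inequality, for every $P$ and $n$,
\begin{equation}\label{vc}
\Pr\{D(\Pn,P)>K_\alpha n^{-1/2}\}\le\alpha,\qquad K_\alpha:=c_0\sqrt{d+1}+\sqrt{\tfrac12\log(1/\alpha)}.
\end{equation}
Fix $k$; the choice $k=d-1$ covers all orders below $d$. Call $\hat\vartheta\in\Theta_k$ a \emph{fit} if
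\[
J_n(\hat\vartheta)\le2\inf_{\Theta_k}J_n,\qquad J_n(\tilde\vartheta):=\frac{D(\Pn,P_{\tilde\vartheta})+n^{-1/2}}{\kappa(\tilde\vartheta)} .
\]
The denominator penalizes explanations of the data that discard most of the population. Fits exist, their set is affine-equivariant, and their definition involves neither $f$ nor $\epsilon$. If a lower bound $\epsilon$ on the retention rate is available, as it is in \eqref{gse}, define also
\[
\mathcal C_n:=\{\tilde\vartheta\in\Theta_k(\epsilon):D(\Pn,P_{\tilde\vartheta})\le K_\alpha n^{-1/2}\}.
\]
The centers and shapes of the elements of $\mathcal C_n$ form a confidence region.

\begin{thm}\label{est}
Let $1\le k<d$, $0<\epsilon\le1$ and $0<\alpha<1$. Put $\nu=1$ if $k<d/2$, and $\nu=2$ otherwise.

\noindent(i) For every $n$ and every $\vartheta\in\Theta_k(\epsilon)$, the set $\mathcal C_n$ contains $\vartheta$ with probability at least $1-\alpha$ under $P_\vartheta$.

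\noindent(ii) Suppose that $f$ satisfies Assumptions (A) and (N$_\nu$). There are $C$ and $n_0$, depending only on $(d,k,f,\epsilon,\alpha)$, with the following property. For $n\ge n_0$ and every $\vartheta\in\Theta_k(\epsilon)$ with radial density $f$, with probability at least $1-\alpha$ under $P_\vartheta$,
\[
\ell(\hat\vartheta,\vartheta)\le Cn^{-1/2}\quad\text{for all fits $\hat\vartheta$ and all }\hat\vartheta\in\mathcal C_n .
\]
\end{thm}

When $f$ has finite Fisher information for location, the rate $n^{-1/2}$ cannot be improved even if $f$ is known and there is no selection.

\subsection{Testing for ellipticity: the price of an unspecified location}

We now return to the problem of \cite{BGHL}. Let $\cE$ be the set of all distributions with an elliptical density, and $\cE_{\theta,\Sigma}$ the subset with the center and shape of $(\theta,\Sigma)$. A change of center or shape masks the effect of selection when $P_\vartheta$ is much closer to $\cE$ than to $\cE_{\theta,\Sigma}$. Consistent tests of $\cE$ are available \cite{ABH,TL}; the question here is how severe the masking can be. Let $\phi^{(n)}$ reject when $D(\Pn,\cE)>K_\alpha n^{-1/2}$. By \eqref{vc}, it has level $\alpha$ under $\cE$ for every $n$.

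\medskip
{\sc Assumption (B).} The one-dimensional marginal density $f_1$ of $z\mapsto f(\|z\|)$ satisfies $\sup_s(1+|s|)f_1(s)<\infty$.

\begin{thm}\label{test}
Let $0<\epsilon\le1$ and $\alpha,\beta\in(0,1)$.

\noindent(i) Suppose that $f$ satisfies Assumptions (A), (B) and (N$_1$). There is $c=c(d,f,\epsilon)>0$ such that, for all $\vartheta\in\Theta_{d-1}(\epsilon)$ with radial density $f$,
\[
c\,D(P_\vartheta,\cE_{\theta,\Sigma})\le D(P_\vartheta,\cE)\le D(P_\vartheta,\cE_{\theta,\Sigma}).
\]
Against any such $P_\vartheta$ with $D(P_\vartheta,\cE_{\theta,\Sigma})>c^{-1}(K_\alpha+K_\beta)n^{-1/2}$, the test $\phi^{(n)}$ has power at least $1-\beta$.

\noindent(ii) Suppose that $f$ is Gaussian. There are $c>0$ and $\vartheta_n=(0,I_d,f,w_n)\in\Theta_1$, with $\kappa(\vartheta_n)\to1/2$ and $D(P_{\vartheta_n},\cE_{0,I_d})\ge c(\log n)^{-1/2}$ for large $n$, against which every sequence of level-$\alpha$ tests of $\cE$ has asymptotic power at most $\alpha$.
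\end{thm}

The constant in (i) plays the role of the factor $1-d/\mathcal I_{d,f}$ of \cite{BGHL}, for all selection functions of order below $d$ at once. Theorems~\ref{est} and~\ref{test} are proved in Appendix~C.

\section{Conclusion}\label{sec5}

For a positive smooth radial density without exceptional tails, one unknown direction ignored by the selection is enough to determine the center and shape of the population, and to estimate them at rate $n^{-1/2}$.

Several matters are not settled. Our constants come from compactness and are not explicit; they cannot stay bounded as $f$ approaches an exceptional density. We claim optimality of the rate only, and we give no algorithm for computing a fit. Finally, selection functions that depend on the Mahalanobis distance as well as on an index, as in the skew-$t$ family of \cite{AC}, in general have order $d$ and are not covered.

\appendix

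\section{Proofs of Theorems \ref{ident} and \ref{conv}}

We write $\partial_a$ for the derivative along $a$; ``smooth'' means infinitely differentiable. We first solve a functional equation in the plane.

\begin{lem}\label{plane}
For $i=1,2$, let $q_i$ be a quadratic polynomial on $\R^2$ with positive definite quadratic part, attaining its minimum $t_i$ at $c_i$, and let $F_i$ be smooth on $(t_i,\infty)$. Let $a,b$ be linearly independent, and suppose that
\[
\partial_a\partial_b[F_1(q_1)]=\partial_a\partial_b[F_2(q_2)]\quad\text{outside }\{c_1,c_2\}.
\]
If $c_1\ne c_2$, or if the quadratic parts are not proportional, then $F_1'''=0$.
\end{lem}

\begin{proof}
Call the common value $H$. For $i=1,2$,
\begin{equation}\label{H}
H=F_i''(q_i)\,\mu_i+F_i'(q_i)\,\partial_a\partial_bq_i,\qquad \mu_i:=\partial_aq_i\,\partial_bq_i .
\end{equation}
Here $\partial_a\partial_bq_i$ is a constant and $\mu_i$ is an indefinite quadratic form in $x-c_i$.

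\emph{Case 1: $c_1\neq c_2$.} The $i$th expression in \eqref{H} is smooth away from $c_i$ and even about $c_i$. So $H$ extends smoothly to the plane and has period $v:=2(c_2-c_1)$. Take polar coordinates $(r,\varphi)$ in which $q_1=t_1+r^2$. Then
\[
H=h_0(r)+h_2(r)\cos2(\varphi-\varphi_0),
\]
where $h_2(r)$ is a nonzero multiple of $r^2F_1''(t_1+r^2)$. Any three rotated copies of $H$, with angles distinct modulo $\pi$, have the same span as $h_0$, $h_2\cos2\varphi$ and $h_2\sin2\varphi$. This span contains $H$. Each copy has the corresponding rotation of $v$ as a period. With $\Delta_uH:=H(\cdot+u)-H$, it follows that
\[
\Delta_{v_1}\Delta_{v_2}\Delta_{v_3}H=0
\]
for all pairwise non-parallel $v_1,v_2,v_3$ on the circle of radius $\|v\|$, and by continuity for all triples on that circle. When two of the vectors are fixed, the admissible values of the third form an additive group, and the circle generates $\R^2$. Applying this to each vector in turn shows that all third differences of $H$ vanish. So $H$ is a polynomial of degree at most two. Then $h_2(r)$ is a multiple of $r^2$, and $F_1''$ is constant.

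\emph{Case 2: $c_1=c_2$.} After shifting the arguments of the $F_i$, take coordinates in which $q_1=x^2+y^2$ and $q_2=\alpha x^2+\beta y^2$, with $\alpha\ne\beta$. On the open positive quadrant, $(q_1,q_2)$ is a coordinate system ranging over an open convex cone, and $x^2,y^2$ are linear in $(q_1,q_2)$. Let $\gamma_i$ be the coefficient of $xy$ in $\mu_i$. Comparing \eqref{H} at $(x,y)$ and $(x,-y)$ gives
\[
\gamma_1F_1''(q_1)=\gamma_2F_2''(q_2).
\]
If $\gamma_1\neq0$, then $F_1'''=0$.

If $\gamma_1=0$, the $xy$ terms drop out of both expressions in \eqref{H}. Then $H$ is affine in each of $q_1,q_2$ separately, so $H=e_0+e_1q_1+e_2q_2+e_3q_1q_2$. Differentiating \eqref{H} in these coordinates gives
\[
\lambda_1F_1''(q_1)=e_2+e_3q_1,\qquad \lambda_2F_2''(q_2)=e_1+e_3q_2
\]
for some constants $\lambda_i$. Moreover $\lambda_1\ne0$, because $\mu_1$ is not a multiple of $q_1$. It remains to exclude $e_3\neq0$.

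In that case both $F_i$ are polynomials of degree exactly three. The leading terms of $H$ give $\partial_a\partial_b(q_1^3)=\partial_a\partial_b((\lambda q_2)^3)$ for some real $\lambda\neq0$. So, in coordinates $(\xi,\eta)$ relative to the basis $(a,b)$, the cubes of the definite forms $q_1$ and $\lambda q_2$ have the same mixed coefficients. For a form $A\xi^2+B\xi\eta+C\eta^2$ with $AC>0$, the coefficients of $\xi^5\eta$, $\xi^4\eta^2$, $\xi^3\eta^3$, $\xi^2\eta^4$ in its cube are
\[
3A^2B,\qquad 3A(AC+B^2),\qquad B(6AC+B^2),\qquad 3C(AC+B^2).
\]
The second and fourth determine $A/C$, so we may rescale one axis to get $A=C$ for both forms. The first and third then determine $B^3$, and the second determines $A$. Hence $q_1=\lambda q_2$, a contradiction.
\end{proof}

The next lemma allows unbounded weights, which Appendix~B requires.

\begin{lem}\label{slices}
Let $q_i(x)=(x-\theta_i)\T\Sigma_i^{-1}(x-\theta_i)$ on $\R^d$ for $i=1,2$, and let $F_1$ be smooth on $(0,\infty)$. Let
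\begin{equation}\label{two}
p=e^{F_1(q_1)}w_1=g(q_2)\,w_2\quad\text{a.e.}
\end{equation}
be a probability density, where $g,w_1,w_2$ are nonnegative Borel functions, $w_1$ is invariant along $a\ne0$, and $w_2$ along $b\ne0$. Let $j$ be the dimension of $S:=\mathrm{span}(a,b)$, and $\tau$ the essential infimum of $q_1$ under $p$.

\noindent(i) If $q_2$ is not proportional to $q_1$, then $F_1^{(j+1)}=0$ on $(\tau,\infty)$.

\noindent(ii) If $q_2=q_1$ and $w_1,w_2$ are bounded, then $g$ is a.e.\ proportional to $e^{F_1}$ on $(\tau,\infty)$.
\end{lem}

\begin{proof}
For $z\in S^\perp$ and $u\in S$, write
\[
q_i(z+u)=\bar q_i(u-c_i(z))+r_i(z),
\]
with $\bar q_i$ a positive definite form on $S$, $c_i$ affine and $r_i$ a polynomial. Call $z$ \emph{good} if \eqref{two} holds a.e.\ on the slice $z+S$ and $p$ has a finite positive integral over it. By Fubini's theorem, good slices carry all the mass. (If $S=\R^d$, there is one slice, and it is good.) Put $\cL=\partial_a$ if $j=1$, and $\cL=\partial_a\partial_b$ if $j=2$.

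\emph{Step 1: regularity.} We claim that, for good $z$, the function $p$ is a.e.\ positive on the slice, $g$ agrees a.e.\ on $(r_2(z),\infty)$ with $e^{F_2}$ for a smooth $F_2$, and
\begin{equation}\label{LL}
\cL[F_1(q_1)]=\cL[F_2(q_2)]\quad\text{on the slice, for }u\notin\{c_1(z),c_2(z)\}.
\end{equation}

If $j=1$, both weights are positive constants on the slice. There $p$ is integrable and symmetric about both $c_1(z)$ and $c_2(z)$, so these points coincide. The claim follows from \eqref{two}.

If $j=2$, write $u=\xi a+\eta b$, so that $w_1=w_1(\eta)$ and $w_2=w_2(\xi)$ on the slice. There is a line $\eta=\text{const}$ on which $w_1>0$ and \eqref{two} holds a.e. Hence $w_2>0$ a.e., and $g>0$ a.e.\ on some half-line. So $p>0$ a.e.\ outside a bounded part of the slice. This forces $w_1>0$ a.e., and therefore $p>0$ a.e.\ on the slice. Integrating $p$ along lines $\xi=\text{const}$ shows that $g$ is locally integrable on $(r_2(z),\infty)$. We now have
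\begin{equation}\label{ratio}
g(q_2)\,e^{-F_1(q_1)}=w_1(\eta)/w_2(\xi)\quad\text{a.e.}
\end{equation}
Let $\eta$ range over a bounded interval. Integrate \eqref{ratio} against a smooth bump in $\xi$, supported so far out that $\partial_aq_1$ and $\partial_aq_2$ do not vanish there. The substitution $t=q_2$ shows that the left-hand side becomes a smooth function of $\eta$. So $w_1$ has a smooth version. Exchanging $\xi$ and $\eta$, so has $1/w_2$.

By \eqref{ratio}, $g(q_2)$ has a version that is smooth away from $c_1(z)$. By continuity, this version is a function of $q_2$. A zero of $w_1$ or $1/w_2$ would make it vanish on a line, hence on all large ellipses, contradicting $p>0$ a.e. Taking logarithms in \eqref{ratio} and applying $\cL$ proves the claim. The functions $F_2$ obtained from different slices agree on their common domains.

\emph{Step 2: slices on which the ellipses differ.} Suppose that $\bar q_1,\bar q_2$ are not proportional, or that the affine maps $c_1,c_2$ differ, in which case they differ a.e. By Step~1 this requires $j=2$. Lemma~\ref{plane} gives $F_1'''=0$ on $(r_1(z),\infty)$ for a.e.\ good $z$. Since $\tau$ is the essential infimum of $r_1$ over good $z$, (i) follows in this case.

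\emph{Step 3: slices on which they agree.} Otherwise, rescale $q_2$ so that $\bar q_2=\bar q_1$. Then $q_2-q_1=e(z)$ is a polynomial in $z$ alone. For good $z$, put $\psi(t):=F_2(t+e(z))-F_1(t)$. By \eqref{LL}, $\cL[\psi(q_1)]=0$ on the slice. This gives $\psi^{(j)}=0$; for $j=2$, use \eqref{H} and the fact that $\mu_1$ is not constant on the ellipses. Thus
\begin{equation}\label{shift}
F_2^{(j)}(t+e(z))=F_1^{(j)}(t)\qquad\text{for good $z$ and }t>r_1(z).
\end{equation}

In case (i), $e$ is not constant, because both $q_i$ have minimum zero. Fix $t>\tau$. The good $z$ with $r_1(z)<t$ have positive measure, so the values of $e$ at these points form an uncountable set. That set has a non-isolated point $e(z_0)$, and $F_2^{(j)}(t+\cdot)$ is constant on it by \eqref{shift}. Hence $F_2^{(j+1)}(t+e(z_0))=0$. Differentiating \eqref{shift} in $t$ at $z_0$ gives $F_1^{(j+1)}(t)=0$.

In case (ii), $e=0$. So $\psi=F_2-F_1$ is constant on $(\tau,\infty)$ if $j=1$, and affine if $j=2$. On a good slice, $e^{\psi(q_1)}=w_1/w_2$ is bounded above along a.e.\ line parallel to $b$, and bounded away from zero along a.e.\ line parallel to $a$. The slope of $\psi$ is therefore zero.
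\end{proof}

\subsection*{Proof of Theorem \ref{ident}}

Choose nonzero $a$ and $b$ along which $w$ and $\tilde w$, respectively, are invariant. If $k+\tilde k<d$, the two invariance subspaces have a nonzero common vector, and we take $a=b$. So $j\le\nu$ in Lemma~\ref{slices}. Part (i) of that lemma and (N$_\nu$) give (i). After rescaling $\tilde\Sigma$ and $\tilde f$ so that $\tilde\Sigma=\Sigma$, part (ii) of the lemma gives the proportionality in (ii), with $\tau=r_0^2$. If $r_0=0$, the two population densities are proportional a.e.\ on $\R^d$, hence equal, and the claim on $\tilde w$ follows from \eqref{sel}.\hfill$\square$

\subsection*{Proof of Theorem \ref{conv}}

For (i) and (iii), let $\underline f$ be the population density with $\theta=0$ and $\Sigma=I_d$, and let $v\neq0$. The function $\min\{\underline f(x),\underline f(x-v)\}$ is obtained by selection from each of the two populations. In the Gaussian case, both selection functions depend on $v\T x$ only.

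For (ii), write $x=(y,z)$ with blocks of dimensions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, both at most $k$. Put $q=\|y\|^2+\|z\|^2$ and $\tilde q=s\|y\|^2+s^{-1}\|z\|^2$, with $s>1$. The cross terms of $q^2$ and $\tilde q^2$ agree. Hence $F(q)+U(y)=F(\tilde q)+\tilde U(z)$, where
\begin{align*}
U(y)&=-\alpha(s^2-1)\|y\|^4+\beta(s-1)\|y\|^2,\\
\tilde U(z)&=-\alpha(1-s^{-2})\|z\|^4+\beta(1-s^{-1})\|z\|^2.
\end{align*}
Both functions are bounded above, so suitable multiples of $e^U$ and $e^{\tilde U}$ are selection functions of order $k$.\hfill$\square$

\section{Proof of Theorem \ref{stab}}

\begin{lem}\label{smooth}
For each $R>0$ there is $C_R$ such that
\[
\Big|\int\phi\,d(P-Q)\Big|\le C_R\|\phi\|_{C^{d+1}}D(P,Q)
\]
for all distributions $P,Q$ and all smooth $\phi$ supported in $\{\|x\|\le R\}$.
\end{lem}

\begin{proof}
Fourier inversion in polar coordinates gives $\phi(x)=\int_{\|u\|=1}h_u(u\T x)\,du$, where
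\[
h_u(s)=\tfrac12(2\pi)^{-d}\int_\R\hat\phi(tu)|t|^{d-1}e^{its}\,dt .
\]
Both $\hat\phi(\xi)$ and its gradient are bounded by a multiple of $\|\phi\|_{C^{d+1}}(1+\|\xi\|)^{-d-1}$. So $t\mapsto t|t|^{d-1}\hat\phi(tu)$ and its derivative have $L^2$ norms bounded by a multiple of $\|\phi\|_{C^{d+1}}$. By Plancherel's identity and the Cauchy--Schwarz inequality, the same is true of $\int|h_u'|$. Integration by parts gives $|\int h_u(u\T x)\,d(P-Q)|\le D(P,Q)\int|h_u'|$.
\end{proof}

Suppose that the theorem fails. Then there are $\vartheta_m\in\Theta_k(\epsilon)$ with radial density $f$ and $\tilde\vartheta_m\in\Theta_{\tilde k}(\epsilon)$, with distributions $P_m$ and $Q_m$, such that
\[
\delta_m:=D(P_m,Q_m)\to0,\qquad \ell_m:=\ell(\tilde\vartheta_m,\vartheta_m)>m\,\delta_m .
\]
We pass to subsequences freely. By affine invariance, let $\theta_m=0$ and $\Sigma_m=I_d$. Choose unit vectors $a_m$ and $b_m$ along which $w_m$ and $\tilde w_m$ are invariant, with $a_m=b_m$ if $\nu=1$. After a rotation, $a_m=a$ is fixed, and $b_m\to b$.

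Put $q(x)=\|x\|^2$ and absorb the retention rate into $w_m$. Then $P_m$ has density $p_m=e^{F(q)}w_m$, with $0\le w_m\le1/\epsilon$. As functions on $a^\perp$, the $w_m$ converge weak-$*$ to some $w$. Since $e^{F(q)}$ is integrable, $P_m$ converges on every Borel set to the distribution $P$ with density $p=e^{F(q)}w$. By the Cram\'er--Wold theorem, $Q_m\to P$ weakly. The support of $P$ is a union of lines parallel to $a$.

\subsection*{Step 1: the competing centers and shapes do not degenerate}

Let $\Lambda_m(x)=\lambda_mO_m\tilde\Sigma_m^{-1/2}(x-\tilde\theta_m)$. Choose the orthogonal matrix $O_m$ so that the linear part of $\Lambda_m$ sends $b_m$ to a multiple of the last basis vector. Choose $\lambda_m>0$ so that the coefficients of $\Lambda_m$ have Euclidean norm one. Then $\Lambda_m$ converges to a nonzero affine map $\Lambda$. The image $Q_m^\circ$ of $Q_m$ under $\Lambda_m$ converges weakly to the image $P^\circ$ of $P$ under $\Lambda$.

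Suppose that $\Lambda$ is not invertible, so that $u\T\Lambda(x)\equiv c$ for some unit vector $u$. Under any spherical distribution, conditioning on the radius shows that the open set $\{z:|u\T z-c|<\eta^2,\ \|z\|>\eta\}$ has probability at most
\[
\omega(\eta):=\sup_s\Pr\{|U_1-s|<\eta\},
\]
where $U$ is uniform on the unit sphere. As $d\ge2$, $\omega(\eta)\to0$ when $\eta\to0$. Each $Q_m^\circ$ is at most $1/\epsilon$ times a spherical distribution, so the portmanteau theorem gives $P\{\|\Lambda\|>\eta\}\le\omega(\eta)/\epsilon$. Thus $\Lambda=0$ holds $P$-a.s., which is impossible because $P$ has a density. So $\Lambda$ is invertible.

\subsection*{Step 2: they converge to the true ones}

Write points of $\R^d$ as $(y,s)\in\R^{d-1}\times\R$, and put $T=\|y\|^2+s^2$. The density of $Q_m^\circ$ has the form $v_m(y)g_m(T)$. In particular, $P^\circ$ is symmetric in $s$.

On $\{s>0\}$, use coordinates $(y,T)$. The measure $2s\,dQ_m^\circ$ becomes $v_m(y)g_m(T)\,dy\,dT$ on $\{T>\|y\|^2\}$. It converges vaguely there to the absolutely continuous measure $M$ obtained in the same way from $P^\circ$. On each rectangle
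\[
R_t:=\{\|y\|^2<t\}\times\{T>t\},
\]
$M$ is a product measure $V_t\otimes G_t$, possibly zero. Indeed, for continuous compactly supported factors, the identity
\[
M(\chi_1\otimes\beta_1)\,M(\chi_2\otimes\beta_2)=M(\chi_1\otimes\beta_2)\,M(\chi_2\otimes\beta_1)
\]
passes to the limit.

If $M(R_t)>0$, then $G_t$ has unbounded support. Otherwise $T$ would have a local maximum on the support of $P^\circ$; but that support is a union of lines, on which $T$ is strictly convex. It follows that the $t$ with $M(R_t)>0$ form a half-line, and that any two such rectangles overlap in a set of positive mass. The corresponding $G_t$ are therefore proportional on their common domains. Normalize them so that they agree near infinity. Then they agree on common domains, and so do the $V_t$. This defines measures $V$ and $G$, the latter extended by zero. If $M(R_t)=0$, then $V$ vanishes on $\{\|y\|^2<t\}$, as one sees at large $T$. So $M=V\otimes G$ on every $R_t$.

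The rectangles cover $\{T>\|y\|^2\}$, and $V,G$ have densities because $M$ has one. Using the symmetry in $s$ and returning to $x$, we get
\[
p=g(\|\Lambda\|^2)\,v\quad\text{a.e.},
\]
with $v$ invariant along $b$. Since $\dim\mathrm{span}(a,b)\le\nu$, Lemma~\ref{slices}(i) and (N$_\nu$) show that $\|\Lambda\|^2$ is proportional to $q$. Hence $\ell_m\to0$.

Put $A_m=d\,\tilde\Sigma_m^{-1}/\tr\tilde\Sigma_m^{-1}$ and $q_m(x)=(x-\tilde\theta_m)\T A_m(x-\tilde\theta_m)$. Then $q_m\to q$ and
\begin{equation}\label{qdot}
(q_m-q)/\ell_m\to\dot q,\qquad \dot q(x)=x\T Bx-2e\T x,\quad \tr B=0,\quad \|B\|+\|e\|=1 .
\end{equation}

\subsection*{Step 3: elimination of the competing selection function}

The distribution $P$ charges every sufficiently distant open shell around the origin. By (N$_\nu$), there is therefore a point $x_0$ in its support with
\[
a\T x_0\ne0,\qquad b\T x_0\ne0,\qquad F^{(\nu+1)}(T_0)\ne0,\quad\text{where }T_0:=\|x_0\|^2 .
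\]
From now on we work in a small neighborhood of $x_0$, with $m$ large. We use two charts there, $(y,T)$ and $(\bar y,T)$. In both, $T=q_m(x)$. The coordinate $y$ is the projection of $x$ onto $b^\perp$ along $b_m$, and $\bar y$ is its orthogonal projection onto $a^\perp$. These charts and their inverses converge \emph{smoothly}, that is, locally uniformly with all derivatives. Let $y_0$ and $\bar y_0$ be the limiting coordinates of $x_0$.

For generalized functions $u_m$, write $u_m=O(\delta_m)$ if $\langle u_m,\phi_m\rangle=O(\delta_m)$ whenever the test functions $\phi_m$ have a common compact support and each of their derivatives is bounded uniformly in $m$. This property is preserved by differentiation, by multiplication by smoothly convergent functions, and by the changes of chart above.

On a fixed small box $Y\times I$ around $(y_0,T_0)$, the density of $Q_m$ is a product, again written $v_m(y)g_m(T)$. By Lemma~\ref{smooth},
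\begin{equation}\label{prod}
p_m-v_mg_m=O(\delta_m).
\end{equation}
The function $g_m$ may be irregular, so we first replace it with a smooth one. Take a smooth $\chi\ge0$, compactly supported in $Y$ with $\chi(y_0)>0$, and put
\[
\gamma_m(T):=\int\chi(y)\,p_m(y,T)\,dy .
\]
For fixed $T$, change the variable from $y$ to $\bar y$. Since $w_m$ depends on $\bar y$ only,
\[
\gamma_m(T)=\int w_m(\bar y)\,\zeta_m(\bar y,T)\,d\bar y,
\]
where the $\zeta_m\ge0$ have a common compact support in $\bar y$ and converge smoothly to a function that is positive at $(\bar y_0,T_0)$. So $\gamma_m$ converges smoothly. Its limit is positive at $T_0$, because $x_0$ is in the support of $P$. After shrinking $I$, the functions $F_m:=\log\gamma_m$ converge smoothly on $I$.

Test \eqref{prod} against $\chi\otimes\beta$, where $\beta\ge0$ is a nonzero smooth bump in $I$. This shows that $\int\chi v_m\int\beta g_m$ has a positive limit. We may thus normalize the factors so that $\int\chi v_m=1$. Then $\int\beta g_m$ is bounded away from zero, and $\int_Yv_m$ is bounded because $Q_m$ has mass one. Integrating \eqref{prod} against $\chi(y)$ gives $g_m-\gamma_m=O(\delta_m)$ on $I$. Since $\int_Yv_m$ is bounded, also $v_m(g_m-\gamma_m)=O(\delta_m)$. Therefore $p_m=v_m\gamma_m+O(\delta_m)$, that is,
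\[
e^{-h_m}w_m=v_m+O(\delta_m),\qquad h_m:=F_m(q_m)-F(q).
\]
The functions $h_m$ converge smoothly, and $\partial_{b_m}v_m=0$. Applying $e^{h_m}\partial_{b_m}$ yields
\[
\partial_{b_m}w_m-w_m\,\partial_{b_m}h_m=O(\delta_m).
\]
Recall that $\partial_aw_m=0$. If $\nu=1$, the first term vanishes, since $b_m=a$. If $\nu=2$, applying $\partial_a$ removes it. With $\cL_m=\partial_a$ for $\nu=1$ and $\cL_m=\partial_a\partial_{b_m}$ for $\nu=2$, we obtain
\begin{equation}\label{key}
w_m\,\cL_mh_m=O(\delta_m).
\end{equation}

\subsection*{Step 4: elimination of the competing radial density}

Put $\mu_m=\partial_aq_m$ for $\nu=1$, and $\mu_m=\partial_aq_m\,\partial_{b_m}q_m$ for $\nu=2$. The limit $\mu$ is a product of $\nu$ nonzero linear forms. Splitting $h_m=[F(q_m)-F(q)]+(F_m-F)(q_m)$ gives
\[
\cL_mh_m=\ell_m\,\Xi_m+\sigma_m(T)+\rho_m(T)\,\mu_m,\qquad \Xi_m:=\ell_m^{-1}\cL_m[F(q_m)-F(q)],
\]
for some functions $\sigma_m,\rho_m$ of $T$ alone. By \eqref{qdot}, $\Xi_m$ converges smoothly to $\Xi:=\cL[F'(q)\,\dot q]$, where $\cL$ is the limit of $\cL_m$.

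Work in the chart $(\bar y,T)$. Take smooth bumps $\bar\chi,\bar\beta\ge0$ with small supports, positive at $\bar y_0$ and $T_0$ respectively. For each $T$, let $Z_m(\cdot,T)$ be the residual of $\Xi_m(\cdot,T)$ after orthogonal projection onto the span of $1$ and $\mu_m(\cdot,T)$ in $L^2(\bar\chi\,w_m\,d\bar y)$. The inner products involved converge smoothly as functions of $T$. The limiting Gram matrix is nonsingular: $\bar\chi w$ is positive on a set of positive measure, while $\mu$ is analytic and non-constant on each sphere centered at the origin. So $Z_m$ converges smoothly to the corresponding residual $Z$ of $\Xi$.

We may therefore test \eqref{key} against $\bar\beta\bar\chi Z_m$. The terms in $\sigma_m$ and $\rho_m$ vanish by orthogonality, and we are left with
\[
\ell_m\iint\bar\beta\,\bar\chi\,w_m\,Z_m^2\,d\bar y\,dT=O(\delta_m).
\]
Since $\delta_m/\ell_m\to0$, we get $\iint\bar\beta\bar\chi wZ^2=0$. By continuity in $T$, the function $Z(\cdot,T_0)$ vanishes on a set of positive measure.

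On the sphere $\|x\|^2=T_0$, the product rule shows that $\Xi$, and hence $Z$, is the restriction of a polynomial
\[
F^{(\nu+1)}(T_0)\,\mu\,\dot q+(\text{terms of degree at most }\nu).
\]
This polynomial vanishes on a subset of positive measure of the sphere. The sphere is connected, so by analyticity the polynomial vanishes on all of it, and is divisible by $\|x\|^2-T_0$. Its leading homogeneous part is then divisible by $\|x\|^2$.

That leading part is a nonzero multiple of $\mu\cdot x\T Bx$ if $B\ne0$, and of $\mu\cdot e\T x$ if $B=0$. The polynomial $\|x\|^2$ is irreducible over the reals for $d\ge2$, and it divides neither a nonzero linear form nor a nonzero traceless quadratic form. This contradiction proves the theorem.\hfill$\square$

\section{Proofs of Theorems \ref{est} and \ref{test}}

\subsection*{Proof of Theorem \ref{est}}

By \eqref{vc}, the event $D(\Pn,P_\vartheta)\le K_\alpha n^{-1/2}$ has probability at least $1-\alpha$. This proves (i). On that event, every fit satisfies
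\[
J_n(\hat\vartheta)\le2J_n(\vartheta)\le\frac{2(K_\alpha+1)}{\epsilon\sqrt n}.
\]
Put $\epsilon':=\epsilon/(2K_\alpha+2)$. The last bound gives both $\kappa(\hat\vartheta)\ge\epsilon'$ and $D(\Pn,P_{\hat\vartheta})\le1/(\epsilon'\sqrt n)$. The same two inequalities hold for the elements of $\mathcal C_n$. So all these representations lie in $\Theta_k(\epsilon')$ and satisfy $D(P_{\hat\vartheta},P_\vartheta)\le(K_\alpha+1/\epsilon')n^{-1/2}$. Theorem~\ref{stab}, with $\tilde k=k$ and $\epsilon'$ in place of $\epsilon$, gives (ii).\hfill$\square$

\subsection*{Proof of Theorem \ref{test}}

(i) The upper bound holds because $\cE_{\theta,\Sigma}\subset\cE$. For the lower bound, take $\theta=0$ and $\Sigma=I_d$, and write $P=P_\vartheta$. Let $Q\in\cE$ and $\delta=D(P,Q)$. We show that $D(P,\cE_{0,I_d})\le C\delta$, where $C$ denotes constants depending only on $(d,f,\epsilon)$. As $D\le1$, we may assume that $\delta$ is small.

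Apply Theorem~\ref{stab} with $k=d-1$ and $\tilde k=0$, so that $\nu=1$. It provides an affine map $\Lambda(x)=A^{1/2}(x-\tilde\theta)$, with $\|A-I_d\|+\|\tilde\theta\|\le C\delta$, that carries $Q$ into $\cE_{0,I_d}$. By affine invariance of $D$,
\[
D(P,\cE_{0,I_d})\le D(P,P\circ\Lambda^{-1})+\delta .
\]
For a unit vector $u$, the preimage under $\Lambda$ of $\{u\T x\le s\}$ is a half-space $\{\tilde u\T x\le\tilde s\}$, with $\|\tilde u\|=1$, $\|\tilde u-u\|\le C\delta$ and $|\tilde s-s|\le C\delta(1+|s|)$. Consider the probability of the symmetric difference under the spherical population. Changing $u$ to $\tilde u$ contributes at most their angle divided by $\pi$, as one sees on each circle in the plane that they span. Changing $s$ to $\tilde s$ contributes at most $C\delta$, by (B). Since $P$ is at most $1/\epsilon$ times the population, $D(P,P\circ\Lambda^{-1})\le C\delta$. The statement on power follows from \eqref{vc} and the triangle inequality.

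(ii) Put $s_n=1/(3\sqrt{\log n})$ and $w_n(x)=\min(e^{s_nx_1}/2,1)$. Let $N_n\in\cE$ be the normal distribution with mean $(s_n,0,\dots,0)$ and covariance $I_d$. Then
\[
\frac{dP_{\vartheta_n}}{dN_n}=\frac{\min(1,2e^{-s_nx_1})}{1-\eta_n},\qquad 0\le\eta_n\le N_n\Big\{x_1>\frac{\log2}{s_n}\Big\}=o(1/n),
\]
and $\kappa(\vartheta_n)=e^{s_n^2/2}(1-\eta_n)/2\to1/2$. The total variation distance between $P_{\vartheta_n}$ and $N_n$ is at most $\eta_n$. So a test of level $\alpha$ under $N_n$ has power at most $\alpha+n\eta_n$. Finally, every distribution in $\cE_{0,I_d}$ gives probability $1/2$ to $\{x_1\le0\}$, whereas $P_{\vartheta_n}\{x_1\le0\}\le\Phi(-s_n)+\eta_n$, with $\Phi$ the standard normal distribution function. This gives the stated separation.\hfill$\square$

\end{document}
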